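# Imitating noise-driven Markov counting processes without simultaneous events: a fourth-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lévy white noise on the rate of a simple Markov counting process produces simultaneous events and infinitesimal over-dispersion. We ask how well a simple, time homogeneous Markov counting process can imitate the result over windows of length $h\ge1$, with the error measured at the worst starting state. We suppose that the noise-free rates are bounded away from zero, that any absorbing state is far enough away, and that the noise has a third moment and meets a smoothness condition, as gamma noise does. The smallest total variation error is then of exact order $h^{-1/4}$. The product of the Kolmogorov and total variation errors is at least of order $h^{-1/2}$, and explicit processes attain this trade-off. For noise on a Poisson process, the infinitesimal dispersion index is the sharp constant in a related bound on the probability of ties. Homogeneity cannot be dropped: with periodic rates, gamma noise of intensity $\tau$ can be imitated exactly at all multiples of $\tau$.

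**Keywords:** Markov counting process; over-dispersion; simultaneous events; subordination; aggregated counts; embedding problem

## 1. Introduction

Markov counting processes (MCPs) describe infections, births, deaths and arrivals in many continuous-time models. An MCP is *simple* if its events occur one at a time, and *compound* otherwise. Bretó and Ionides [5] proved that, under moment conditions, the infinitesimal variance of a simple MCP equals its infinitesimal mean. An MCP therefore needs simultaneous events to be infinitesimally over-dispersed. Building on [4], they obtained such processes by multiplying the rate of a simple MCP by Lévy white noise, which amounts to subordination. Later work has treated simultaneous events of different types [3], time-dependent systems on graphs [10], and the transition probabilities of general subordinated birth processes [11].

The obstruction found in [5] concerns windows whose length tends to zero. As its discussion notes, data often consist of counts over windows of a fixed length. On that scale simple MCPs are very flexible. Faddy [7] showed that, from a single starting state, their rates can be chosen to reproduce any strictly positive count distribution at a given time. A model for a series of counts must work from many starting states, however. This is an approximate embedding problem, and we know of no earlier bound on its error. The nearest result in spirit is that of Duval [6], who compared compound Poisson processes with one another under sparse sampling.

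Our main goal is to determine how much of the obstruction survives aggregation. We consider noise-driven processes satisfying conditions A1–A3 below, with any absorbing state far enough away. We prove that every simple, time homogeneous MCP makes a total variation error of at least $ch^{-1/4}$, from some starting state, over a window of length $h\ge1$. We also construct one whose error is at most $Ch^{-1/4}$ from every starting state.

The mechanism is as follows. A simple MCP can gain variance at a given speed only by making its mean holding times uneven. The chance of finding it in a state is proportional to the mean holding time there, so the extra variance appears as spikes in the law of the count. Many low spikes carry too much mass in total, and a few high spikes each carry too much. The exponent $1/4$ balances these costs.

A second goal is to give the infinitesimal dispersion index of [5] a meaning in this comparison. For noise on a Poisson process, consider imitations whose Kolmogorov error tends to zero as $h\to\infty$. We show that they inflate the probability that two replicates give the same count, and that the least asymptotic inflation factor, at the worst starting state, is exactly this index.

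Section 2 sets up the problem. Section 3 proves the lower bounds and Section 4 gives matching constructions. Section 5 treats ties, Section 6 treats time-dependent rates, and Section 7 discusses consequences and limitations. A normal approximation is proved in the appendix.

## 2. Aggregated counts and their imitation

Let $\{M(t)\}$ be a simple, time homogeneous MCP. Its state space is either $\{0,1,\dots\}$, or $\{0,\dots,d_0\}$ with $d_0$ absorbing. Each non-absorbing state $k$ has rate $\lambda(k)\in(0,\infty)$ and mean holding time $\ell_k=1/\lambda(k)$. Put $\zeta=\sum_k\ell_k$. On the infinite state space we require $\zeta=\infty$, so that $M$ does not explode.

Let $\{L(t)\}$ be an independent subordinator with $E[L(1)]=1$ and $V[L(1)]=\tau>0$. The noise-driven process is $N(t)=M(L(t))$. We use three conditions.

- **A1.** There is $\bar\ell<\infty$ with $\ell_k\le\bar\ell$ for all non-absorbing $k$.
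- **A2.** $E[L(1)^3]<\infty$.
- **A3.** Either $|E[e^{i\theta L(1)}]|=O(|\theta|^{-a})$ as $|\theta|\to\infty$ for some $a>0$, or $M$ is a Poisson process with rate $1/\bar\ell$.

Gamma noise, for which $L(t)$ has shape $t/\tau$ and scale $\tau$, satisfies A2 and A3 for every $M$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\bar\ell$ and the law of $L(1)$. They may change from line to line. The threshold implicit in "large $h$" has the same dependence.

An *imitator* is any simple, time homogeneous MCP $\{Z(t)\}$ on $\{0,1,\dots\}$. Its mean holding times are denoted by $w_k\in(0,\infty]$. No moment condition is imposed on it. For a window of length $h$, write
$$K(n,m)=P(N(h)=m\mid N(0)=n),\qquad Q(n,m)=P(Z(h)=m\mid Z(0)=n).$$
With $n$ ranging over the states of $N$, the Kolmogorov, total variation and Hellinger errors are defined by
$$
\begin{aligned}
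d_{\rm Kol}(h)&=\sup_{n,m}\Big|\sum_{k>m}\big(Q(n,k)-K(n,k)\big)\Big|,\\
d_{\rm TV}(h)&=\sup_n\tfrac12\sum_m|Q(n,m)-K(n,m)|,\\
d_{\rm H}^2(h)&=\sup_n\sum_m\big(\sqrt{Q(n,m)}-\sqrt{K(n,m)}\big)^2 .
\end{aligned}
$$
They satisfy $d_{\rm Kol}\le d_{\rm TV}\le d_{\rm H}$ and $d_{\rm H}^2\le2d_{\rm TV}$.

Both kernels can be expressed through passage times. Let $U_0,U_1,\dots$ be independent unit exponential variables, independent of $L$. For non-absorbing states $n\le m$, put
$$S_{n,m}=\sum_{k=n}^m w_kU_k,\qquad Y_{n,m}=\sum_{k=n}^m\ell_kU_k-\big(L(h)-h\big).$$
The table fixes our notation for these variables. All its sums run over $n\le k\le m$.

| | mean | variance | distribution function at $h$ | density at $h$ |
|---|---|---|---|---|
| $S_{n,m}$ | $t_{n,m}=\sum w_k$ | $\sigma_{n,m}^2=\sum w_k^2$ | $F_{n,m}$ | $f_{n,m}$ |
| $Y_{n,m}$ | $x_{n,m}=\sum\ell_k$ | $s_{n,m}^2=\tau h+\sum\ell_k^2$ | $G_{n,m}$ | $g_{n,m}$ |

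Thus $F_{n,m}=\sum_{k>m}Q(n,k)$ and $G_{n,m}=\sum_{k>m}K(n,k)$. When $n<m$ and $w_n,\dots,w_m$ are finite,
$$Q(n,m)=w_mf_{n,m},\qquad K(n,m)=\ell_mg_{n,m}.\tag{1}$$
The first identity is the forward equation $\frac{d}{dt}P(Z(t)>m)=P(Z(t)=m)/w_m$. The second follows by applying the same equation to $M$ and averaging over $L(h)$.

The density of $S_{n,m}$ is log-concave. A log-concave density $f$ with distribution function $F$ and standard deviation $\sigma$ satisfies (see [2, Section 4])
$$\frac{\min\{F,1-F\}}{4\sigma}\le f\le\frac2\sigma.\tag{2}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Call a variable with mean $\mu$, standard deviation $\sigma$ and continuous density $f$ *$\rho$-normal* if
$$|\sigma f(\mu+\sigma z)-\varphi(z)|\le\frac{\rho}{1+z^2}\quad\text{for all real }z.$$
Its standardized distribution function is then within $\pi\rho$ of $\Phi$. The next lemma is proved in Appendix A.

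**Lemma 1 (normal approximation of passage times).**

*(i) If $w_n,\dots,w_m$ are finite and at most $u\sigma_{n,m}$, where $u^2\le1/8$, then $S_{n,m}$ is $Cu$-normal.*

*(ii) Suppose A1–A3. If $h$ is large and $|x_{n,m}-h|\le h/2$, then $\tau h\le s_{n,m}^2\le(\tau+2\bar\ell)h$ and $Y_{n,m}$ is $Ch^{-1/2}$-normal.*

## 3. Lower bounds for simple Markov counting processes

Suppose A1–A3 and fix $A\ge1$. Until the end of the proof of Lemma 2, constants may also depend on $A$. Take $h$ so large that $A\sqrt h\le h/2$ and $\bar\ell\le\sqrt h/2$.

Call a pair $(n,m)$, or the interval of states $[n,m]$, *balanced* if $|x_{n,m}-h|\le A\sqrt h$. For such a pair, $m$ is a typical value of $N(h)$ from the start $n$. By Lemma 1(ii), for large $h$ all balanced pairs satisfy
$$c\le G_{n,m}\le1-c,\qquad ch^{-1/2}\le g_{n,m}\le Ch^{-1/2}.\tag{3}$$

Every non-absorbing $m$ with $x_{0,m}\ge3h$ has a start $n$ with $|x_{n,m}-h|\le\bar\ell$. Consider a balanced interval made of such states, and group them by cutting the range of $x_{0,m}$ into pieces of length $\sqrt h/2$. This splits the interval into at most $5\sqrt h$ *runs*. Each run has a single start that is balanced with all its members, namely the start just described for its first member.

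The holding times of an imitator may be very irregular. The next lemma finds an interval on which they can nevertheless be read off from $Q$.

**Lemma 2 (holding times of an accurate imitator).** *Suppose A1–A3, and let $A\ge1$ and $0<\varepsilon<1/2$. There are $\kappa,h_0,H>0$, depending only on $A$, $\varepsilon$, $\bar\ell$ and the law of $L(1)$, with the following property. Suppose that $h\ge h_0$, $\zeta\ge Hh\log(2h)$ and $d_{\rm Kol}(h)\le\kappa$. Then there are a balanced interval $I$, on which $x_{0,m}\ge3h$, and positive numbers $(v_m)_{m\in I}$ such that*
$$\sum_{m\in I}v_m^2=\tau h+\sum_{m\in I}\ell_m^2\tag{4}$$
*and*
$$Q(n,m)\ge(1-2\varepsilon)\,v_m\,g_{n,m}\quad\text{whenever }m\in I\text{ and }(n,m)\text{ is balanced}.\tag{5}$$

*Proof.* For small $\kappa$, (3) gives $c\le F_{n,m}\le1-c$ for every balanced pair. In particular $w_n,\dots,w_m$ are finite. By (1) and (2),
$$f_{n,m}\ge c/\sigma_{n,m},\qquad w_m\le C\sigma_{n,m}Q(n,m).\tag{6}$$
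Also $F_{n,m}\le2h/\sigma_{n,m}$ by (2), and $1-F_{n,m}\le t_{n,m}/h$ by Markov's inequality. Hence
$$\sigma_{n,m}\le Ch,\qquad t_{n,m}\ge ch.\tag{7}$$

We first choose $I$. For integers $j\ge1$ with $3(j+1)h\le\zeta$, define
$$W_j=\{m:3jh\le x_{0,m}<3(j+1)h\},$$
$$R_j=\max\{\sigma_{n,m}/s_{n,m}:\ m\in W_j,\ (n,m)\text{ balanced}\}.$$
By (7), $R_j\le C\sqrt h$. For a lower bound, take a balanced interval inside $W_j$. Summing (6) over one of its runs, with the common start of that run, shows that the $w_m$ in the run add up to at most $CR_j\sqrt h$. Summing over the runs and using (7) gives $ch\le CR_jh$. Thus
$$c\le R_j\le C\sqrt h .$$

If $H$ is large, there are too many indices $j$ for $R_j$ to fall by a factor $1+\varepsilon$ at every step. So some $j\ge2$ satisfies $R_{j-1}\le(1+\varepsilon)R_j$. Put $R=R_j$, let $I$ be a balanced interval attaining the maximum that defines $R_j$, and set $v_m=w_m/R$. Then (4) holds.

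To prove (5), let $m\in I$ and let $(n,m)$ be balanced. The $\ell_k$ in a balanced interval add up to at most $3h/2$, so $[n,m]\subset W_{j-1}\cup W_j$. In particular,
$$\sigma_{n,m}\le(1+\varepsilon)Rs_{n,m}.\tag{8}$$
Put $\eta=\kappa+h^{-1/2}$. Each $k\in[n,m]$ has a balanced start $n'$, and $Q(n',k)\le K(n',k)+2\kappa\le C\eta$. Applying (6) to $(n',k)$ gives
$$w_k\le C\eta R\sqrt h\qquad(n\le k\le m).\tag{9}$$

By (3) and (6), there is a constant $c_1>0$ such that $\sigma_{n,m}\le c_1R\sqrt h$ implies $f_{n,m}\ge g_{n,m}/R$. In that case (5) follows from (1).

Otherwise, (9) and Lemma 1(i) show that $S_{n,m}$ is $C\eta$-normal once $\eta$ is small. Put $z=(h-t_{n,m})/\sigma_{n,m}$ and $z'=(h-x_{n,m})/s_{n,m}$. Since $|F_{n,m}-G_{n,m}|\le\kappa$, Lemma 1 gives $|\Phi(z)-\Phi(z')|\le C\eta$. As $|z'|\le A/\sqrt\tau$, it follows for small $\eta$ that $|z-z'|\le C\eta$. Using Lemma 1 again,
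$$|\sigma_{n,m}f_{n,m}-s_{n,m}g_{n,m}|\le C\eta .$$
By (3), the right side is at most $\varepsilon s_{n,m}g_{n,m}$ when $\kappa$ is small and $h_0$ is large. Together with (8), this gives
$$f_{n,m}\ge\frac{1-\varepsilon}{1+\varepsilon}\,\frac{g_{n,m}}R\ge(1-2\varepsilon)\frac{g_{n,m}}R,$$
and (5) follows from (1). ∎

**Theorem 3 (lower bound on the error of imitation).** *Suppose A1–A3. There are $c,H>0$, depending only on $\bar\ell$ and the law of $L(1)$, such that, whenever $h\ge1$ and $\zeta\ge Hh\log(2h)$, every imitator satisfies*
$$d_{\rm Kol}(h)\,d_{\rm TV}(h)\ge c\,h^{-1/2}\qquad\text{and}\qquad d_{\rm H}^2(h)\ge c\,h^{-1/4}.$$

The imitator may depend on $h$. The condition on $\zeta$ holds automatically on the infinite state space.

*Proof.* Put $\theta_0=(2\bar\ell/(\tau+2\bar\ell))^{1/2}<1$. We use Lemma 2 with $A=1$ and with $\varepsilon$ chosen so that $1-2\varepsilon>\theta_0$.

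First let $h\ge h_0$. If $d_{\rm Kol}(h)>\kappa$, both claims follow from $d_{\rm Kol}\le d_{\rm TV}\le d_{\rm H}$. Otherwise take $I$ and $v$ from the lemma, and let $\|\cdot\|$ be the Euclidean norm over $I$. Since $\|\ell\|^2\le2\bar\ell h$, (4) gives $\|\ell\|\le\theta_0\|v\|$. The numbers $u_m=\big((1-2\varepsilon)v_m-\ell_m\big)_+$ therefore satisfy
$$\|u\|\ge(1-2\varepsilon)\|v\|-\|\ell\|\ge(1-2\varepsilon-\theta_0)\sqrt{\tau h}.$$

So some run $B$ of $I$ has $\sum_{m\in B}u_m^2\ge c\sqrt h$. Let $n$ be its start, and put $e_m=|Q(n,m)-K(n,m)|$. By (1) and (5), $e_m\ge u_mg_{n,m}$ on $B$. Hence, by (3),
$$\Delta:=\Big(\sum_{m\in B}e_m^2\Big)^{1/2}\ge ch^{-1/4}.$$
The first claim follows because $e_m\le2d_{\rm Kol}$ and $\sum_me_m\le2d_{\rm TV}$.

For the second claim, note that on $B$ we have $e_m\le\Delta$ and $K(n,m)\le Ch^{-1/2}\le C\Delta$. Thus
$$d_{\rm H}^2\ge\sum_{m\in B}\frac{e_m^2}{2\big(Q(n,m)+K(n,m)\big)}\ge\sum_{m\in B}\frac{e_m^2}{4K(n,m)+2e_m}\ge c\Delta .$$

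Now let $1\le h<h_0$ and put $j=\lceil h_0\rceil$. The identity
$$Q^j-K^j=\sum_{i=0}^{j-1}K^i(Q-K)Q^{j-1-i}$$
gives $d_{\rm TV}(jh)\le j\,d_{\rm TV}(h)$. It also gives $d_{\rm Kol}(jh)\le j\,d_{\rm Kol}(h)$, because $P(Z(t)>m\mid Z(0)=n)$ is non-decreasing in $n$ with values in $[0,1]$. After enlarging $H$, we may apply the first part to the window $jh$. This yields $d_{\rm H}^2(h)\ge d_{\rm Kol}(h)\,d_{\rm TV}(h)\ge c$. ∎

## 4. Simple processes that attain the bounds

We slow the process down at a sparse set of states and speed it up slightly at all others. A parameter $T$ sets the mean holding time of the slow states.

**Theorem 4 (imitation by sparse slow states).** *Suppose A1–A3. For every $T\ge1$ there is an imitator, with rate at most $2\lambda(k)$ at each state $k$ of $N$, such that for all $h\ge T^4$,*
$$d_{\rm Kol}(h)\le CTh^{-1/2},\qquad d_{\rm TV}(h)\le C/T .$$

*Proof.* It suffices to treat the infinite state space. In the finite case, set $\ell_k=\bar\ell$ for $k\ge d_0$, construct the imitator, and stop both processes at $d_0$. Stopping increases neither error.

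Cut the states into consecutive cells, closing each cell as soon as the sum $X$ of its $\ell_k$ reaches $4(\tau+\bar\ell)T^2$. Then $X\le CT^2$. Within a cell, put
$$w_k=(1-p)\ell_k+pX\,\mathbb I\{k\text{ is the first state of the cell}\}.$$
Choose $p\in[0,1/(2T)]$, separately for each cell, so that
$$\sum_{\rm cell}w_k=X,\qquad\sum_{\rm cell}w_k^2=\sum_{\rm cell}\ell_k^2+\tau X.\tag{10}$$
The first equation holds for every $p$. In the second, the left side is too small at $p=0$. At $p=1/(2T)$ it is at least $X^2/(4T^2)\ge(\tau+\bar\ell)X$, which is at least the right side. So a solution exists. It satisfies
$$\Big(1-\frac1{2T}\Big)\ell_k\le w_k\le CT .\tag{11}$$
This gives the bound on the rates and shows that $Z$ does not explode.

The error bounds are trivial for bounded $h$, so let $h\ge T^4$ be large. Fix $n$ and write $y=y_m=x_{n,m}-h$. An interval meets at most two cells without containing them. Hence (10) and $pX\le CT$ give
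$$|t_{n,m}-x_{n,m}|\le CT,\qquad|\sigma_{n,m}^2-s_{n,m}^2-\tau y|\le CT^2 .\tag{12}$$

Call $m$ *central* if $|y|\le h/2$. For central $m$, both variances lie in $[ch,Ch]$, because $s_{n,m}^2+\tau y\ge\tau h/2$ and $T^2\le\sqrt h$. By (11) and Lemma 1, both $S_{n,m}$ and $Y_{n,m}$ are $CTh^{-1/2}$-normal.

To compare the two normal approximations, move the mean and variance linearly from $(x_{n,m},s_{n,m}^2)$ to $(t_{n,m},\sigma_{n,m}^2)$. Along this path, the derivatives of the normal density at $h$ with respect to the mean and the variance are bounded by $Ch^{-1}e^{-cy^2/h}$ and $Ch^{-3/2}e^{-cy^2/h}$ respectively. By (12), the density changes by at most
$$Ce^{-cy^2/h}\Big(\frac Th+\frac{|y|+T^2}{h^{3/2}}\Big)\le\frac{CT}{h+y^2}.$$
For the distribution function, the same bounds hold with an extra factor $\sqrt h$. We now add the errors from Lemma 1, noting that $\sigma_{n,m}^2+(h-t_{n,m})^2\ge c(h+y^2)$. For central $m$ this gives
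$$|f_{n,m}-g_{n,m}|\le\frac{CT}{h+y_m^2},\qquad|F_{n,m}-G_{n,m}|\le\frac{CT}{\sqrt h}.\tag{13}$$

By Chebyshev's inequality, $G_{n,m}\ge1-C/h$ at the first central state and $G_{n,m}\le C/h$ at the last. Since $F_{n,m}$ and $G_{n,m}$ are monotone in $m$, the second bound in (13) extends to all $m$. This proves the claim for $d_{\rm Kol}$.

For central $m$, (1) and (11) give
$$K(n,m)-Q(n,m)\le\frac{K(n,m)}{2T}+\ell_m|f_{n,m}-g_{n,m}| .$$
The other states have $K$-probability at most $C/h$. Since $y_m-y_{m-1}=\ell_m\le\bar\ell$, comparison with an integral gives $\sum_m\ell_m/(h+y_m^2)\le Ch^{-1/2}$. Therefore
$$\sum_m\big(K(n,m)-Q(n,m)\big)_+\le\frac1{2T}+\frac{CT}{\sqrt h}+\frac Ch\le\frac CT .$$
The left side is the total variation distance from the start $n$. ∎

As $T$ runs from $1$ to $h^{1/4}$, these imitators attain the product bound of Theorem 3 up to a constant. The two endpoints give the best errors of each kind.

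**Corollary 5 (fourth-root law).** *Under the hypotheses of Theorem 3, with infima taken over all imitators,*
$$\inf d_{\rm TV}(h)\asymp h^{-1/4},\qquad\inf d_{\rm H}^2(h)\asymp h^{-1/4},\qquad\inf d_{\rm Kol}(h)\asymp h^{-1/2}.$$
*The implied constants depend only on $\bar\ell$ and the law of $L(1)$.*

*Proof.* The lower bounds follow from Theorem 3 and $d_{\rm Kol}\le d_{\rm TV}\le1$. The upper bounds follow from Theorem 4 with $T=h^{1/4}$ and $T=1$, and from $d_{\rm H}^2\le2d_{\rm TV}$. ∎

The corollary covers the Poisson gamma and negative binomial gamma processes of [5], the latter after relabeling its positive states. It also covers the binomial gamma process with death rate $\delta$, provided the initial population satisfies $\log d_0\ge H\delta h\log(2h)$.

For gamma noise with $\zeta=\infty$ and all rates at least $1/\tau$, we may take $\tau$ as the unit of time and put $\bar\ell=1$. Then
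$$\inf d_{\rm TV}(h)\asymp(\tau/h)^{1/4}\qquad(h\ge\tau),$$
with absolute constants. In particular, the error does not vanish as the rates, and hence the counts, become large.

## 5. Ties and the infinitesimal dispersion index

Let $M$ be a Poisson process with rate $\alpha$. An increment of $N$ over time $t$ then has mean $\alpha t$ and variance $(1+\tau\alpha)\alpha t$. Its infinitesimal dispersion index in the sense of [5] is therefore $D=1+\tau\alpha$.

Two independent copies of $N$ with the same start agree at time $h$ with probability $\sum_mK(n,m)^2$, which does not depend on $n$. An imitator multiplies this probability by
$$\Theta_h(n)=\frac{\sum_mQ(n,m)^2}{\sum_mK(n,m)^2}.$$

**Theorem 6 (sharp inflation of ties).** *Let $M$ be a Poisson process and suppose A2. For any imitators, possibly depending on $h$, such that $d_{\rm Kol}(h)\to0$ as $h\to\infty$,*
$$\liminf_{h\to\infty}\ \sup_n\Theta_h(n)\ge D .$$
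*For the imitator constructed in Theorem 4 with $T=1$, we have $d_{\rm Kol}(h)\to0$ and $\Theta_h(n)\to D$ uniformly in $n$.*

*Proof.* Put $\ell=1/\alpha$. Let $\gamma$ be the centered normal density with variance $(\tau+\ell)h$, and put $J=\int\gamma^2$, which has order $h^{-1/2}$. Here $s_{n,m}^2=(\tau+\ell)h+\ell y_m$. The argument leading to (13) therefore gives
$$g_{n,m}=\gamma(y_m)+O\big(1/(h+y_m^2)\big)\tag{14}$$
for central $m$. The points $y_m$ have spacing $\ell$, so a Riemann sum gives $\sum_mK(n,m)^2\sim\ell J$.

Fix $A$ and $\varepsilon$, and apply Lemma 2 for large $h$. By (14), uniformly over $m\in I$,
$$\sum_{n:\,(n,m)\text{ balanced}}g_{n,m}^2=(1-\varepsilon_A+o(1))\,J/\ell ,$$
where $\varepsilon_A\to0$ as $A\to\infty$. By (4), $\sum_Iv_m^2\sim(\tau+\ell)h$.

Square (5) and sum over all balanced pairs with $m\in I$. These pairs involve $(1+o(1))h/\ell$ different starts. Hence some start $n$ satisfies
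$$\sum_mQ(n,m)^2\ge(1-2\varepsilon)^2(1-\varepsilon_A+o(1))(\tau+\ell)J .$$
Since $(\tau+\ell)/\ell=D$, the lower bound follows on letting $h\to\infty$, and then $\varepsilon\to0$ and $A\to\infty$.

For the imitator with $T=1$, every cell has the same value of $X$, and (10) reads $\sum_{\rm cell}w_k^2=(\tau+\ell)X$. By (13), the estimate (14) also holds for $f_{n,m}$. The non-central states have total $Q$-probability $O(h^{-1/2})$, so they contribute $O(1/h)=o(J)$ to the sum of squares. By (1), a Riemann sum over the cells now gives $\sum_mQ(n,m)^2\sim(\tau+\ell)J$, uniformly in $n$. ∎

## 6. Time-dependent rates

Bretó and Ionides [5] remark that their infinitesimal results extend to time-dependent rates. Theorem 3 has no such extension. The underlying link between time-dependent birth and death processes and totally non-negative matrices is due to Karlin and McGregor [9] and Frydman and Singer [8]. For gamma noise it takes the following explicit form.

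**Proposition 7 (exact imitation of gamma noise).** *Let $L$ be the gamma subordinator with intensity $\tau$.*

*(i) For every $M$ as in Section 2, with or without A1, there is a simple, non-explosive MCP with $\tau$-periodic rates that, from every start, has the same joint law as $N$ at the times $0,\tau,2\tau,\dots$.*

*(ii) Let $M$ be a Poisson process with rate $\alpha$, and suppose that $h/\tau$ is not an integer. There is $\varepsilon=\varepsilon(\alpha,\tau,h)>0$ such that every simple MCP with locally integrable time-dependent rates has $d_{\rm Kol}(h)\ge\varepsilon$.*

*Proof.* (i) The variable $L(\tau)$ is exponential with mean $\tau$. Hence
$$P(N(\tau)>m\mid N(0)=n)=E\Big[\exp\Big(-\tau^{-1}\sum_{k=n}^m\ell_kU_k\Big)\Big]=\prod_{k=n}^m\frac{\tau\lambda(k)}{1+\tau\lambda(k)}.$$
Choose disjoint intervals $I_0,I_1,\dots$ in $(0,\tau)$, ordered from left to right. In each period, let the rate at state $k$ vanish outside $I_k$ and have integral $\log(1+\tau\lambda(k))$.

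A process at $k$ when $I_k$ begins moves to $k+1$ during $I_k$ with probability $\tau\lambda(k)/(1+\tau\lambda(k))$. Otherwise it stays at $k$ for the rest of the period. Its kernel over one period is therefore that of $N$, and the Markov property gives the joint laws. On the infinite state space the product tends to zero as $m\to\infty$, because $\zeta=\infty$. So there is no explosion.

(ii) Restricted to the states $0,\dots,r$, the kernel of a simple MCP is a product integral. It is thus a limit of products of non-negative bidiagonal matrices, and all its minors are non-negative by the Cauchy–Binet formula.

On the other hand, $K(n,m)=a_{m-n}$, where $a_k=0$ for $k<0$ and
$$\sum_ka_kz^k=(1+\tau\alpha-\tau\alpha z)^{-h/\tau}.$$
Aissen, Schoenberg and Whitney [1] proved that if $a_0>0$ and all minors of $(a_{m-n})$ are non-negative, then the generating function extends meromorphically to the whole plane. Here it has a branch point, so some minor of $K$ is negative. That minor stays negative under small changes of its finitely many entries, which proves the claim. ∎

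## 7. Discussion

Under the hypotheses of Theorem 3, the order $h^{1/4}$ is also a sample size. For the imitator with $T=h^{1/4}$, the counts over $k$ consecutive windows can be coupled with those of $N$ with failure probability at most $Ckh^{-1/4}$. No test based on $o(h^{1/4})$ windows can separate these two models, although only one has simultaneous events.

Conversely, every specified imitator has a start from which $k$ independent windows have Hellinger affinity at most $\exp(-ckh^{-1/4})$ with those of $N$. So $O(h^{1/4})$ such windows suffice to reject it. Since Kullback–Leibler divergence dominates squared Hellinger distance, the imitator also loses at least $ch^{-1/4}$ of expected log likelihood per window from that start.

The lower bounds concern the worst starting state, and we have not determined the best error averaged over starts. The constants in Corollary 5 are not identified. The results do not cover the binomial beta process of [5], which is not defined by subordination. Nor do they cover multivariate imitators, in which other counts could act as a clock or as a random environment. Proposition 7 shows that access to a clock can change the answer.

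## Appendix A. Proof of Lemma 1

We use the standard Fourier method for local limit theorems [12]. In both parts the standardized variable is infinitely divisible. Its characteristic function is $e^{\psi}$, where
$$\psi(\theta)=\int(e^{i\theta y}-1-i\theta y)\,\nu(dy),\qquad\int y^2\,\nu(dy)=1 .$$
Put $b=\int|y|^3\,\nu(dy)$. In part (i), $b=2\sum w_k^3/\sigma_{n,m}^3\le2u$. In part (ii), the bounds on $s=s_{n,m}$ follow from A1. If $\nu_L$ is the Lévy measure of $L$, then A2 gives
$$b=s^{-3}\Big(2\sum\ell_k^3+h\int y^3\,\nu_L(dy)\Big)\le Ch^{-1/2}.$$

We next show that in both parts
$$|e^{\psi(\theta)}|\le(1+c\theta^2)^{-4}.\tag{15}$$
Suppose that numbers $u_k$ satisfy $u_k^2\le r$ and $\sum u_k^2\ge8r$. Then $1+u_k^2\theta^2\ge(1+r\theta^2)^{u_k^2/r}$, and so
$$\prod_k(1+u_k^2\theta^2)^{-1/2}\le(1+r\theta^2)^{-4}.$$
With $u_k=w_k/\sigma_{n,m}$ and $r=1/8$, this proves (15) in part (i). With $u_k=\bar\ell/s$, it proves (15) in part (ii) when $M$ is Poisson, since then $\sum u_k^2\ge c$ and $u_k^2\le C/h$.

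Under the other alternative of A3, let $\chi$ be the characteristic function of $L(1)$. It has no zeros. It also has $|\chi(\theta)|<1$ for $\theta\ne0$, because its decay rules out a lattice law. The function $-\log|\chi(\theta)|/\log(1+\theta^2)$ is thus continuous and positive for $\theta\neq0$. It tends to $\tau/2$ at zero and has a positive lower limit at infinity. Hence $|\chi(\theta)|\le(1+\theta^2)^{-c}$. For $ch\ge4$, Bernoulli's inequality gives
$$|e^{\psi(\theta)}|\le(1+\theta^2/s^2)^{-ch}\le\big(1+ch\theta^2/(4s^2)\big)^{-4},$$
which proves (15) because $s^2\le Ch$.

The integral formula for $\psi$ gives
$$|\psi'|\le|\theta|,\qquad|\psi''+1|\le b|\theta|,\qquad|\psi'+\theta|\le b\theta^2/2,\qquad|\psi+\theta^2/2|\le b|\theta|^3/6 .$$
Put $\Psi=e^{\psi}-e^{-\theta^2/2}$. Then
$$|\Psi|\le|\psi+\theta^2/2|\max\{|e^\psi|,e^{-\theta^2/2}\},\qquad\Psi''=(\psi''+1+\psi'^2-\theta^2)e^\psi+(\theta^2-1)\Psi .$$
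By (15),
$$|\Psi|+|\Psi''|\le Cb\,(1+|\theta|)^5(1+c\theta^2)^{-4},$$
and the right side has integral at most $Cb$. If $f$ is the standardized density, then $\Psi-\Psi''$ is the Fourier transform of $(1+z^2)(f(z)-\varphi(z))$. Fourier inversion bounds this function by $Cb$, as required. ∎

## References

[1] M. Aissen, I. J. Schoenberg, A. M. Whitney. On the generating functions of totally positive sequences I. *J. Analyse Math.* 2 (1952), 93–103.

[2] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27 (1999), 1903–1921.

[3] C. Bretó. Co-jumps and Markov counting systems in random environments. arXiv:1312.5903.

[4] C. Bretó, D. He, E. L. Ionides, A. A. King. Time series analysis via mechanistic models. *Ann. Appl. Stat.* 3 (2009), 319–348.

[5] C. Bretó, E. L. Ionides. Compound Markov counting processes and their applications to modeling infinitesimally over-dispersed systems. *Stochastic Process. Appl.* 121 (2011), 2571–2591. arXiv:1003.0173.

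[6] C. Duval. When is it no longer possible to estimate a compound Poisson process? *Electron. J. Stat.* 8 (2014), 274–301.

[7] M. J. Faddy. Extended Poisson process modelling and analysis of count data. *Biometrical J.* 39 (1997), 431–440.

[8] H. Frydman, B. Singer. Total positivity and the embedding problem for Markov chains. *Math. Proc. Cambridge Philos. Soc.* 86 (1979), 339–344.

[9] S. Karlin, J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9 (1959), 1141–1164.

[10] N. Ning, E. L. Ionides. Systemic infinitesimal over-dispersion on graphical dynamic models. arXiv:2106.10387.

[11] E. Orsingher, C. Ricciuti, B. Toaldo. Population models at stochastic times. arXiv:1407.1173.

[12] V. V. Petrov. *Sums of Independent Random Variables.* Springer, 1975.
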